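# HOW MANY POLICY SWITCHES DOES COUNTERFACTUAL TENSOR COMPLETION NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhen and Wang (2024) predict the outcomes of $M$ ordered policies in $N$ countries over $T$ days by completing a nonnegative rank-$r$ tensor with piecewise constant time factors. Their theory redraws every policy daily, whereas enacted policies change rarely. This article asks how few switches are enough to identify all counterfactuals for almost every parameter. We take $N\ge r$, with the rank and the numbers of pieces correctly specified. The answer depends on an index $d\in\{1,\dots,r\}$ that measures how the change points of the time factors are nested. At least $M+d-2$ switches are needed in the whole panel. This number is attained if the change points obey a separation condition and the panel has enough countries and two long periods. Under the same separation condition, a record with persistent policies and long spells is identifying exactly when its country–policy graph is connected and either has $d$ independent cycles or contains $K_{2,d}$. When such a record is stretched in time with everything else fixed, bounded least squares has mean squared error $O_p(\log T/T)$ at generic parameters, with no randomization. For persistent policies and time factors without the piecewise constant constraint, a spanning tree packing criterion also covers nonoverlapping short spells, except at ties.

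*Key words and phrases.* Causal inference, change point, cycle rank, identifiability, panel data, tensor decomposition.

## 1. Introduction.

During the COVID-19 pandemic a government could observe mortality only under the restrictions in force, while its decisions depended on mortality under the alternatives. Zhen and Wang (2024) arrange these potential outcomes in a country × policy × day tensor and complete it with a CANDECOMP/PARAFAC (CP) decomposition. The factors are nonnegative, ordinal in the policy mode, and fused, that is, piecewise constant, in the time mode. Their consistency theorem draws each country's policy afresh every day, which typically produces on the order of $NT$ switches. An enacted restriction stays in force for weeks and is not chosen at random. It is therefore natural to ask how many switches the model needs, and between which policies.

Several lines of work bear on this question. Synthetic interventions (Agarwal, Shah and Shen (2022)) use at most one switch per unit and express the target's latent factor through those of the donors under each policy. The argument covers a larger model, but for generic factors it needs $r$ donors per policy, hence $(M-1)r$ switches. Lei and Ross (2023) recover a factor space from overlapping blocks of a panel. Connectivity of a bipartite graph identifies additive two-way effects (Abowd, Creecy and Kramarz (2002)). Crippa (2026) shows that one further interaction parameter is identified by an informative four-cycle, while a single longer cycle yields an equation of higher degree.

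For unconstrained CP tensors, Ashraphijuo and Wang (2017) study deterministic sampling patterns and Hamaguchi and Tanigawa (2024) study random ones. The closest works are Sørensen and De Lathauwer (2019), who obtain uniqueness and an algorithm from fully sampled $2\times2$ arrays of fibers, and Ballico et al. (2013), who derive identifiability from the trisecant lemma. For whole fibers and unconstrained factors, the latter argument shows that a connected graph with $r$ independent cycles suffices. We use that argument below.

However, to our knowledge these works do not determine the least number of switches. A country that switches has no whole time fiber. Fusion changes the threshold itself. At the threshold the equations can have several complex solutions, and one must decide whether more than one is nonnegative and ordinal.

We make three contributions, all for generic factors, $N\ge r$ and a correctly specified model. First, we prove that $M+d-2$ switches are always necessary, where $d\le r$ is the nesting index defined in (2). Under persistence, long spells and separated change points, we give a necessary and sufficient graph condition, and the bound is attained in panels with enough countries and two long periods. Thus the product $(M-1)r$ becomes the sum $M+r-2$ without fusion, and fusion can remove the rank from the count altogether. Second, for persistent policies without fusion, we show that a spell of $s<r$ days counts as $s/r$ of a long spell, up to ties and provided that short spells do not overlap. Third, under the assumptions of the graph condition, we show that it also decides consistent estimation when a fixed record is stretched in time.

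Section 2 describes policy records and Section 3 collects notation. Section 4 presents the model and the identification results, and Section 5 treats noise. Section 6 evaluates the bounds at the dimensions of the COVID-19 study, and Section 7 concludes. All proofs are in the Supplementary Material that follows.

## 2. Policy records.

### 2.1. *Spells and switches.*

A *record* is a table $X$ whose entry $X_{n,t}\in\{1,\dots,M\}$ is the policy of country $n$ on day $t$. It is not assumed to be random. A *switch* is a pair $(n,t)$ with $X_{n,t+1}\ne X_{n,t}$. The *spell* of a country–policy pair $e=(n,m)$ is $S_e=\{t:X_{n,t}=m\}$, which need not be an interval.

### 2.2. *The exposure graph.*

We regard any set $A$ of country–policy pairs as a bipartite graph on all $N+M$ vertices. Let $\rho(A)$ be $N+M$ minus its number of components. Its *cycle rank*, or number of independent cycles, is $c(A)=|A|-\rho(A)$.

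The *exposure graph* of a record is $B=\{e:S_e\ne\emptyset\}$. If $B$ is connected, then

$$\text{number of switches}\ \ge\ |B|-N\ =\ M-1+c(B),\tag{1}$$

with equality when no country returns to an earlier policy. The graph contains $K_{2,s}$ if two policies have $s$ countries in common or two countries have $s$ policies in common. In that case $c(B)\ge s-1$.

## 3. Notations.

We write $[n]=\{1,\dots,n\}$, and $\circ$, $*$ and $\|\cdot\|_F$ for the outer product, entrywise product and Frobenius norm. The columns of $U,V,W$ are $u_k,v_k,w_k$, with entries $u_k(n),v_k(m),w_k(t)$. Row $t$ of $W$ is $W_t$, and $W_I$ consists of the rows in $I$. A *change point* of a vector $w$ is a day $t$ with $w(t+1)\neq w(t)$. The observed positions are $\Omega=\{(n,X_{n,t},t)\}$, and $P_\Omega$ sets all other entries of a tensor to zero.

## 4. Dynamic counterfactual identification.

### 4.1. *The model.*

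Throughout, $N\ge r$ and $M\ge2$. The expected potential outcomes form the tensor

$$\Theta=\sum_{k=1}^r u_k\circ v_k\circ w_k\in\mathbb R^{N\times M\times T}.$$

A triple $(U,V,W)$ is *admissible* if its entries are nonnegative, every $v_k$ is nondecreasing, and $w_k$ has at most $\kappa_k-1$ change points. Let $\Gamma$ be the set of tensors of admissible triples. For equal $\kappa_k$ this is the parameter space of Zhen and Wang (2024), who mention unequal values as an extension. Taking every $\kappa_k=T$ removes fusion.

Fix sets $J_k\subseteq[T-1]$ with $|J_k|=\kappa_k-1$, unknown to the analyst. The truth lies in the set $\mathcal P$ of positive triples in which each $v_k$ is strictly increasing and $w_k$ has change point set $J_k$. With the entries of $U,V$ and the segment values of $W$ as coordinates, $\mathcal P$ is open. A point of $\mathcal P$, and its tensor, is *generic* if these coordinates are algebraically independent over $\mathbb Q$. Almost every point is generic.

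A tensor is *identified* if no other member of $\Gamma$ agrees with it on $\Omega$. A record is *identifying* if this holds at almost every point of $\mathcal P$. The *nesting index* is

$$d=\max_{l\in[r]}|R_l|,\qquad R_l=\{k\in[r]:J_k\supseteq J_l\}.\tag{2}$$

Finally, a set $I$ of days is *long* if $W_I$ has rank $r$ at generic points, and *short* otherwise. Without fusion, long means $|I|\ge r$. With fusion, an interval is long if each factor changes within it at a point where no other factor changes.

### 4.2. *Long spells.*

Our sufficient condition uses three assumptions.

**ASSUMPTION A (Persistence).** The days are covered by sets $I_1,\dots,I_q$ such that $I_1$ and all $I_i\cap I_{i+1}$ are long, and on each $I_i$ at least $r$ countries keep a constant policy.

Assumption A holds if $r$ countries never switch, but it also allows every country to switch. Some such condition is needed. If all countries follow one policy path and there is no fusion, a change in $V$ can be absorbed by $W$.

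**ASSUMPTION B (Long spells).** Every nonempty spell is long.

**ASSUMPTION C (Separation).** Write $J_K=\bigcup_{k\in K}J_k$. For every nonempty $K\subseteq[r]$ and every $j\in[r]$, either $|J_K|\le|J_j|$ or $|J_K|\ge|J_j|+|K|$.

Assumption C prevents a mixture of factors from meeting the fusion constraint only through cancellation. It holds with $d=r$ when all $J_k$ coincide, which includes the model without fusion. It holds with $d=1$ when the $J_k$ are disjoint and have a common size of at least two.

**THEOREM 4.1.** *Consider the condition*

$$B\text{ is connected, and either }c(B)\ge d\text{ or }B\text{ contains }K_{2,d}.\tag{3}$$

*(a) Under Assumptions A–C, if (3) holds, then every generic tensor is identified.*

*(b) For any record, if $B$ is disconnected or $c(B)\le d-2$, then no generic tensor is identified. If $B$ is connected, $c(B)=d-1$ and $B$ does not contain $K_{2,d}$, then identification fails on a nonempty open subset of $\mathcal P$.*

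*Hence, under Assumptions A–C, a record is identifying if and only if (3) holds.*

The steady countries determine $W$ up to an $r\times r$ matrix. Fusion leaves at most $d-1$ free ratios in each row of its inverse, much as sparsity removes mixing in dictionary learning (Spielman, Wang and Wright (2012)). Each cycle of $B$ imposes one equation on each row. With exactly $d-1$ cycles, the nonnegative and ordinal constraints fail to restore uniqueness for every graph without $K_{2,d}$. For $d=2$ this parallels the role of four-cycles in Crippa (2026).

The generic set does not depend on the record. Part (a) therefore applies even when the policies were chosen as a function of the factors.

**COROLLARY 4.2.** *Every identifying record has at least $M+d-2$ switches. This number is attained if Assumption C holds, $N\ge r+M+d-2$, and $[T]$ splits into two long intervals. Under Assumptions A–C, every record with a connected exposure graph, no returns to earlier policies and at least $M+d-1$ switches is identifying.*

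When $d=1$, the minimum is $M-1$ whatever the rank. A single constant time factor gives $d=r$ and cancels this saving.

For comparison with synthetic interventions, let all countries hold policy 1 in a first long period. In a second long period, let $N_m$ of them move to policy $m\ge2$ while at least $r$ stay. Under Assumption C this record is identifying exactly when every $N_m\ge1$ and either $\sum_{m\ge2}(N_m-1)\ge d$ or $\max_mN_m\ge d$. In particular, two donors per policy suffice once $M>r$.

### 4.3. *Short spells.*

We now drop Assumption B in the model without fusion. Give each edge of $B$ an integer weight $\mu_e\ge0$, and let $\mu(A)$ be the total weight of $A\subseteq B$. For a partition $\Pi$ of the $N+M$ vertices, let $\mu(\Pi)$ be the weight of the edges joining different parts. Consider

$$\mu(B)\ge D:=r(N+M+r-2),\tag{4}$$

$$\mu(\Pi)\ge r(|\Pi|-1).\tag{5}$$

By Tutte (1961) and Nash-Williams (1961), (5) holds for all $\Pi$ exactly when the multigraph with multiplicities $\mu_e$ has $r$ edge-disjoint spanning trees. Such packings also govern the rigidity of linked bodies (Tay (1984)).

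**THEOREM 4.3.** *Let $\kappa_1=\dots=\kappa_r=T\ge r$.*

*(a) For any record, put $\mu_e=\min\{|S_e|,r\}$. If (4) fails, or (5) fails for some $\Pi$, then no generic tensor is identified.*

*(b) Let Assumption A hold. Choose pairwise disjoint subsets $S'_e\subseteq S_e$ of the short spells. Put $\mu_e=|S'_e|$ for short spells and $\mu_e=r$ for long ones. Suppose that (4) is strict, and that (5) is strict whenever $|\Pi|\ge2$ and no edge with a long spell joins different parts. Then every generic tensor is identified.*

If the short spells do not overlap, the two sets of weights can be taken equal. Under Assumption A, only cases of equality then remain undecided.

By (4), an identifying record without fusion has at least $r(M+r-2)$ country-days on which a country departs from its initial policy. These days need not be consecutive. Suppose that all countries hold policy 1 apart from one-day trials, made by different countries on different days, and that $r$ countries make no trial. The record is identifying if each other policy is tried more than $r$ times and there are more than $r(M+r-2)$ trials in all.

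## 5. Asymptotic properties.

We next let the spells lengthen while the number of switches stays fixed.

**ASSUMPTION D.** Fix $N,M,r,\kappa_1,\dots,\kappa_r$, a base record on $T_0$ days, and a base point of $\mathcal P$. The record and tensor on $T=bT_0$ days repeat each base day $b$ times in succession. We observe $Y_{n,t}=\Theta_{n,X_{n,t},t}+\varepsilon_{n,t}$, where the errors are independent, centered and sub-Gaussian with parameter $\sigma$.

Fix an upper bound $\xi$ on the true factor entries. Let $\hat\Theta$ minimize the residual sum of squares over admissible triples with entries at most $\xi$.

**THEOREM 5.1.** *Let Assumption D hold.*

*(a) If the base record satisfies Assumptions A–C and (3), and the base point is generic, then there is a constant $C$, not depending on $b$, such that with probability at least $1-1/T$,*

$$\frac1{NMT}\|\hat\Theta-\Theta\|_F^2\le C\sigma^2\,\frac{\log T}{T}.$$

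*(b) If (3) fails, then for a set of base points of positive measure, another tensor in $\Gamma$ has the same observed means. Its mean squared distance from $\Theta$ is positive and does not depend on $b$, so no estimator is consistent for both.*

The loss in (a) includes all the policies that a country never used. For fixed $N$, the bound of Zhen and Wang (2024) under daily randomization has order $\sqrt{\log T/T}$. Their constant is explicit, whereas $C$ depends on the base point and may be large.

## 6. Implications for the COVID-19 study.

Zhen and Wang (2024) have $(N,M,T)=(108,10,365)$ and select $r=18$ and $\kappa=23$. We do not reanalyze their data, in which the policy is a binned measure of daily mobility. Table 1 shows what these dimensions require of a record.

**TABLE 1.** *Numbers of switches at the dimensions of the COVID-19 study*

| Setting | Switches |
|---|---|
| Policies redrawn uniformly every day (expected number) | about 35,000 |
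| Eighteen donors for each of nine alternative policies | 162 |
| Exact minimum without fusion | 26 |
| Exact minimum with $\kappa=23$ and change points as below | 9 |

In the last row, any two of the sets $J_k$ share at most four points, and each factor has a change point of its own within each half of the year. Then $|J_K|\ge40\ge22+|K|$ whenever $|K|\ge2$. Assumption C holds with $d=1$, both halves are long, and Corollary 4.2 applies.

## 7. Conclusion and discussions.

Under persistence, long spells and separated change points, generic identification of the counterfactual tensor is decided by the exposure graph and the nesting index. Fusion was introduced to smooth the time trend, and it turns out to replace up to $r-1$ policy switches.

We have not settled the ties in Theorem 4.3, the exact criterion for overlapping short spells, or the threshold when Assumption C fails or the $\kappa_k$ are overstated. Theorem 5.1 concerns a global minimizer and gives no guarantee for gradient descent.

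## SUPPLEMENTARY MATERIAL

### S.1. *Lemmas.*

Unless stated otherwise, $(U,V,W)$ is generic. A *rival* is an admissible triple $(U',V',W')$ whose tensor agrees with $\Theta$ on $\Omega$. It is *equivalent* to the truth if it has the same rank-one terms up to order.

For an edge set $A$, put $z(u,v)=(u(n)v(m))_{(n,m)\in A}$ and $z_k=z(u_k,v_k)$. Let $Z_A$ have columns $z_k$ and rows $Z_e$, so that $\Theta_{n,m,t}=Z_eW_t^\top$ for $e=(n,m)$. Primes refer to a second triple and dots to derivatives.

Let $\mathcal Z_A=\{z(u,v):u,v>0\}$. This is the entrywise exponential of the linear space $L_A=\{(\alpha_n+\beta_m)_{(n,m)\in A}\}$, which has dimension $\rho(A)$. Hence $\mathcal Z_A$ is a smooth cone of codimension $c(A)$, with tangent space $\mathcal T(z)=z*L_A\ni z$. Taking logarithms also shows that points of $\mathcal Z_A$ near $z(u,v)$ arise from pairs near $(u,v)$.

We use the following fact, which underlies the matrix pencil method (Leurgans, Ross and Abel (1993)).

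**(F)** Let the vectors $x_k$ be linearly independent, and let the $y_k$ be nonzero and pairwise nonproportional. If $\sum_kh_kx_ky_k^\top$ has rank at most one, then at most one $h_k$ is nonzero.

Indeed, the row space of this matrix is spanned by the $h_ky_k$.

**LEMMA S.1.** *Let $x$ and $y$ be finite families of reals, with $x$ algebraically independent over a field $\mathbb F\subset\mathbb R$. If each of $s$ disjoint subfamilies of $x$ satisfies a nontrivial linear relation over $\mathbb F(y)$, then $\operatorname{trdeg}_{\mathbb F}\mathbb F(y)\ge s$.*

*Proof.* Each relation eliminates one member of $x$ over $\mathbb F(y)$. Thus $|x|\le\operatorname{trdeg}_{\mathbb F}\mathbb F(x,y)\le\operatorname{trdeg}_{\mathbb F}\mathbb F(y)+|x|-s$. ∎

The next lemma is an overlap argument of the kind used by Lei and Ross (2023).

**LEMMA S.2.** *Let Assumption A hold. Every rival has $W'=WG$ with $G$ invertible, and*

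$$(Z'_eG^\top-Z_e)W_t^\top=0\qquad(e\in B,\ t\in S_e).\tag{6}$$

*Likewise, if the derivative of $P_\Omega\Theta$ in the direction $(\dot U,\dot V,\dot W)$ vanishes, then $\dot W=WE$ for some matrix $E$, and $(\dot Z_e+Z_eE^\top)W_t^\top=0$ for $e\in B$ and $t\in S_e$.*

*Proof.* Choose $r$ countries that are steady on $I_i$, and let $A_i$ be their $r$ edges. The square matrix $Z_{A_i}$ is invertible, because its determinant is a nonzero polynomial in $(U,V)$, as setting all entries of $V$ to one shows. Since $I_i$ is long, the matrix

$$W'_{I_i}(Z'_{A_i})^\top=W_{I_i}Z_{A_i}^\top$$

has rank $r$. Hence $W'_{I_i}=W_{I_i}G_i$ with $G_i$ invertible. The overlaps are long, so all $G_i$ coincide. Equation (6) restates agreement on $\Omega$.

For the second claim, $\dot W_{I_i}Z_{A_i}^\top=-W_{I_i}\dot Z_{A_i}^\top$ gives $\dot W_{I_i}=W_{I_i}E_i$, and the same reasoning applies. ∎

**LEMMA S.3.** *Let Assumption C hold, and let $g\in\mathbb R^r$ have support $K\ne\emptyset$. If $Wg$ has at most $|J_j|$ change points, then $|J_K|\le|J_j|$.*

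*Proof.* Scale one nonzero entry of $g$ to one, so that $\mathbb Q(g)$ has transcendence degree at most $|K|-1$. The jumps $w_k(t+1)-w_k(t)$, for $k\in[r]$ and $t\in J_k$, are algebraically independent. Each $t\in J_K$ at which $Wg$ does not change gives a nontrivial linear relation over $\mathbb Q(g)$ among the jumps on day $t$. By Lemma S.1 there are at most $|K|-1$ such days. Hence $|J_K|\le|J_j|+|K|-1$, and Assumption C gives the claim. ∎

**LEMMA S.4.** *For any edge set $A$, any $l\in[r]$ and any $K\subseteq[r]\setminus\{l\}$,*

$$\dim\big(\mathcal T(z_l)+\operatorname{span}\{z_k:k\in K\}\big)=\min\{|A|,\ \rho(A)+|K|\}.$$

*Proof.* Add the $z_k$ one at a time. If the current space is proper, it is annihilated by a nonzero linear form whose coefficients lie in the field generated by the columns used so far. The coordinates of the next $z_k$ are distinct monomials in new independent variables, so this form does not vanish at $z_k$. ∎

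We need the classical trisecant lemma (Chiantini and Ciliberto (2002), Proposition 2.6): *if an irreducible complex projective variety lies in no hyperplane and has codimension $c$, then the span of $s\le c$ general points of it meets it only in those points.*

**LEMMA S.5.** *Let $A$ be connected, with $c(A)\ge s$ or $K_{2,s}\subseteq A$. Suppose that a rival has $Z'_A=Z_AH^\top$ and $W'=WH^{-1}$, where $H$ is invertible and has at most $s$ nonzero entries in each row. Then the rival is equivalent to the truth.*

*Proof.* We show that each sum $z'_l=\sum_kH_{lk}z_k$ has only one nonzero coefficient. If $K_{2,s}\subseteq A$, restrict the sum to this subgraph and apply (F).

Suppose instead that $c(A)\ge s$. The projective closure of the complex points $z(u,v)$ is irreducible, lies in no hyperplane, and has codimension $c(A)$. The tuples that violate the conclusion of the trisecant lemma form a nondense constructible set defined over $\mathbb Q$, so generic factors avoid them. Hence $z'_l$ is a multiple of one of the $z_k$ in the sum. These $z_k$ are linearly independent by Lemma S.4, which proves the assertion.

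After relabeling, $z'_k=\alpha_kz_k$ and $w'_k=w_k/\alpha_k$ with $\alpha_k\ne0$. The ratios $u'_k(n)/u_k(n)$ and $v'_k(m)/v_k(m)$ have product $\alpha_k$ on every edge. By connectivity both ratios are constant, so the rank-one terms agree. ∎

Call an edge set $A$ with $c=c(A)$ *ambiguous* if there are points $y_0,\dots,y_{c+1}\in\mathcal Z_A$ such that

- $y_0$ lies in $P=\operatorname{span}(y_1,\dots,y_{c+1})$,
- $y_0$ is proportional to none of $y_1,\dots,y_{c+1}$, and
- $P+\mathcal T(y_0)=\mathbb R^A$.

By the last property and the implicit function theorem, such a configuration is stable. After any small perturbation of $y_1,\dots,y_{c+1}$, a small change in the coefficients gives a point of $\mathcal Z_A$ near $y_0$, and all three properties persist. This does not require $y_1,\dots,y_{c+1}$ to lie in $\mathcal Z_A$.

**LEMMA S.6.** *If $c=c(A)\ge1$ and $A$ does not contain $K_{2,c+1}$, then $A$ is ambiguous.*

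*Proof.* *Step 1: adding an edge $e$ preserves ambiguity.* Let $A_0$ be ambiguous, with $y_0=\sum_kh_ky_k$. Since the points are positive, some $h_k$ is positive.

If $e$ closes no cycle, then $\mathcal Z_{A_0\cup e}=\mathcal Z_{A_0}\times(0,\infty)$ and the cycle rank is unchanged. Give a point with $h_k>0$ a large new coordinate, and give the other spanning points the coordinate one. The new coordinate of $\sum_kh_ky_k$ is then positive, and the three properties hold.

If $e$ closes a cycle, the cycle rank grows by one. Deleting coordinate $e$ maps $\mathcal Z_{A_0\cup e}$ onto $\mathcal Z_{A_0}$, and tangent spaces onto tangent spaces. Lift all the points, and take the coordinate vector $\delta_e$ as an additional spanning vector. The three properties hold for this family. The vector $\delta_e$ equals $z(u,v)$ for coordinate vectors $u,v$, so it is a limit of points of $\mathcal Z_{A_0\cup e}$. Replace it by a nearby such point and use stability.

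*Step 2: a cycle of length $2s\ge6$ is ambiguous.* Label its edges alternately $p_1,q_1,\dots,p_s,q_s$. The cone consists of the positive solutions of $\prod_ip_i=\prod_iq_i$. Define $y(\theta)$ by $p_i=1+a_i\theta$ and $q_i=1-a_i\theta$, where $a=(\frac12,\frac12,-\frac45,0,\dots,0)$. Then

$$\prod_ip_i-\prod_iq_i=\tfrac25\,\theta(1-\theta^2).$$

The points $y(0)$ and $y(\pm1)$ are positive and pairwise nonproportional, and the first is the midpoint of the other two. The root $\theta=0$ is simple, which gives the third property.

*Step 3: the union of two four-cycles with at most one common vertex is ambiguous.* The cone is the product of two copies of $\{p_1p_2=q_1q_2\}$. With coordinates $(p_1,p_2,q_1,q_2)$ on each copy, put

$$y(\theta,\eta)=(2+\theta,\,2-\theta,\,3,\,1;\ 2+\eta,\,2-\eta,\,3,\,1).$$

The equations become $\theta^2=1$ and $\eta^2=1$, and their roots are simple. Take $y_0=y(1,1)=y(1,-1)+y(-1,1)-y(-1,-1)$.

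*Step 4: $A$ contains a graph from Step 2 or Step 3.* Suppose not. Then all cycles have length four and lie in a single two-connected block. This block can be built from a four-cycle $K_{2,2}$ by repeatedly attaching a new path between two distinct vertices. Suppose the current graph is $K_{2,s}$.

If the ends of the new path lie on opposite sides, they are already adjacent, so the path has length at least three. They are also joined by an old path of length three. If the ends lie on a side of size at least three, they are joined by an old path of length four. Both cases give a cycle of length at least six. Hence the ends form a side of size two, the path has length two, and we obtain $K_{2,s+1}$.

Since $K_{2,s}$ has cycle rank $s-1$, the block is $K_{2,c+1}$, a contradiction. Step 1 now completes the proof. ∎

### S.2. *Proofs of Theorem 4.1 and Corollary 4.2.*

*Proof of Theorem 4.1(a).* Take a rival. Lemma S.2 and Assumption B give $W'=WG$ and $Z'_BG^\top=Z_B$. Let $K^{(j)}$ be the support of column $j$ of $G$. Since $\det G\ne0$, there is a permutation $\pi$ with $\pi(j)\in K^{(j)}$ for all $j$. Lemma S.3 gives

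$$|J_{\pi(j)}|\le|J_{K^{(j)}}|\le|J_j|.$$

The two outer terms have the same sum over $j$, so $J_{K^{(j)}}=J_{\pi(j)}$. Relabel rival component $j$ as $\pi(j)$. Then $G_{lk}\ne0$ implies $k\in R_l$.

Inclusion is transitive, so the matrices with this zero pattern form an algebra containing the identity. The matrix $H=G^{-1}$ is a polynomial in $G$ and has the same pattern. Each row of $H$ thus has at most $d$ nonzero entries. Apply Lemma S.5 with $A=B$ and $s=d$. ∎

*Proof of Theorem 4.1(b).* Suppose first that $B$ is disconnected, and take a component containing a country $n$. Every country has an edge, so some policy $m$ lies outside this component. Multiply $u_1$ by $\lambda$ on the countries of the component, and divide $v_1$ by $\lambda$ on its policies. For $\lambda\ne1$ near one this gives a rival, and $\Theta_{n,m,t}$ changes.

Now let $B$ be connected, put $c=c(B)$, and choose $l$ with $|R_l|=d$. Suppose that, on $B$,

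$$z(u',v')=z_l+\sum_{k\in R_l\setminus\{l\}}h_kz_k,\qquad h\ne0,\tag{7}$$

where $u'$, $v'$ and all $w_k-h_kw_l$ are positive and $v'$ is increasing. Replace $(u_l,v_l)$ by $(u',v')$, and replace $w_k$ by $w_k-h_kw_l$ for $k\in R_l\setminus\{l\}$. Since $J_l\subseteq J_k$, no change point is added, and the new triple is admissible. The tensor changes by

$$\Big(u'v'^\top-u_lv_l^\top-\sum_kh_ku_kv_k^\top\Big)\circ w_l.$$

This vanishes on $\Omega$ by (7). By (F) it is nonzero whenever $U$ has rank $r$ and the $v_k$ are pairwise nonproportional. Since $N\ge r$ and $M\ge2$, that condition holds on an open dense set containing all generic points. It remains to solve (7).

If $c\le d-2$, let $h$ range over $c+1$ of the indices. By Lemma S.4 the map $h\mapsto z_l+\sum_kh_kz_k$ is transversal to $\mathcal Z_B$ at $h=0$. The preimage of $\mathcal Z_B$ is therefore a curve near zero. Any small nonzero $h$ on this curve solves (7) with the required inequalities.

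Finally, let $c=d-1$ and $K_{2,d}\not\subseteq B$. A connected exposure graph contains $K_{2,1}$, so $c\ge1$ and Lemma S.6 applies. Index its $d$ spanning points by $R_l$ so that point $l$ has a positive coefficient, and divide $y_0$ by that coefficient. Write each of the $d+1$ points as $z(u,v)$ with positive $u,v$.

Multiply entry $m$ of all these vectors $v$ by $\lambda^m$. This acts as an invertible linear map preserving $\mathcal Z_B$, so it preserves the three properties. For large $\lambda$ it makes every $v$ strictly increasing. Complete the $d$ spanning pairs to a point of $\mathcal P$, with $w_l$ so small that all $w_k-h_kw_l$ are positive. Then (7) is solved at this point, and by stability it is solvable throughout a neighborhood. Intersect this neighborhood with the open dense set above. ∎

*Proof of Corollary 4.2.* The first and last claims follow from (1) and Theorem 4.1. For the second, make all switches at the boundary between the two intervals. Move $d$ countries from policy 1 to policy 2, and one further country from $m-1$ to $m$ for each $m=3,\dots,M$. Keep the remaining countries, at least $r$ in number, at policy 1. This record has $M+d-2$ switches and satisfies Assumptions A and B and condition (3). ∎

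### S.3. *Proof of Theorem 4.3.*

For an edge set $A$, consider the map $\psi_A(U',V',G)=Z'_AG^\top$. At $(U,V,I)$, column $l$ of its derivative is $\dot z_l+\sum_k\dot G_{lk}z_k$, and different columns vary independently. By Lemma S.4 the derivative has rank

$$f(A)=r\min\{|A|,\ \rho(A)+r-1\}.$$

The rank is the same at $(U,V,G)$ for every invertible $G$. Hence the complex Zariski closure $\Sigma_A$ of the image is irreducible of dimension $f(A)$. This is an instance of the dimension formula in Ballico et al. (2013), Theorem 5.4.

*Part (a).* Let $\Phi(U',V',G)$ be the tensor with factors $(U',V',WG)$. For the complete bipartite graph, $f=D$, because $(N-1)(M-1)\ge r-1$. As $W$ has rank $r$, the derivative of $\Phi$ at $(U,V,I)$ has rank $D$.

The observations on an edge $e$ are linear functions of the row $Z'_eG^\top$, and at most $\mu_e$ of these functions are independent. The derivative of $P_\Omega\Phi$ therefore has rank at most $f(A)+\mu(B\setminus A)$ for every $A\subseteq B$. If (4) fails, take $A=\emptyset$. If (5) fails, take the edges inside the parts of $\Pi$, for which $f(A)\le D-r(|\Pi|-1)$. In either case the rank is less than $D$.

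This rank is constant near $(U,V,I)$. Indeed, its value at $(U',V',G)$ equals the value at $(U',V',I)$ for the map built from $WG$ in place of $W$. The latter is the rank of a matrix of integer polynomials in $(U',V',WG)$. It is maximal at the generic point $(U,V,W)$, and hence also nearby.

By the constant rank theorem, there is a curve through $(U,V,I)$ along which $P_\Omega\Phi$ is constant and $\Phi$ has nonzero derivative. Without fusion, all nearby triples are admissible. Thus $\Theta$ is not identified.

*Part (b).* Take a rival, with $G$ as in Lemma S.2. Put $Q=Z'_BG^\top$ and $A=\{e\in B:Q_e=Z_e\}$. By (6), $A$ contains every edge with a long spell. Let $\mathbb F=\mathbb Q(U,V)$. We claim that

$$\mu(B\setminus A)\ \le\ \operatorname{trdeg}_{\mathbb F}\mathbb F(Q)\ \le\ D-f(A).\tag{8}$$

For $e\in B\setminus A$ and $t\in S'_e$, equation (6) is a nontrivial linear relation over $\mathbb F(Q)$ among the entries of $W_t$. These days are distinct, so Lemma S.1 gives the first inequality.

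For the second, note that the projection $\Sigma_B\to\Sigma_A$ is dominant and defined over $\mathbb Q$. By the fiber dimension theorem, its fiber over a generic point of $\Sigma_A$ has dimension $f(B)-f(A)$. One such point is $Z_AG_0^\top$, where the entries of $G_0$ are algebraically independent over $\mathbb F$. Right multiplication by $G_0^\top$ preserves $\Sigma_B$, so the fiber over $Z_A$ has the same dimension. That fiber is defined over $\mathbb F$ and contains $Q$. Since $f(B)\le D$, (8) follows.

If $f(A)=r|A|$, then (8) gives $\mu(B)\le D$, contrary to assumption. Hence $|A|>\rho(A)+r-1$, that is, $c(A)\ge r$. Let $\Pi$ be the partition into components of $A$. Then (8) gives $\mu(\Pi)\le r(|\Pi|-1)$. No edge with a long spell joins different parts, so the hypothesis forces $|\Pi|=1$. Thus $A$ is connected, and Lemma S.5 applies with $s=r$ and $H=G^{-1}$. ∎

### S.4. *Proof of Theorem 5.1.*

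**LEMMA S.7.** *Under the conditions of Theorem 4.1(a), there is a constant $C_0$ such that every tensor $\Theta'$ of an admissible triple with entries at most $\xi$ satisfies*

$$\|\Theta'-\Theta\|_F^2\le C_0\|P_\Omega(\Theta'-\Theta)\|_F^2.\tag{9}$$

*Proof.* Let $\mathcal P_0\subset\mathcal P$ be the slice on which the first rows of $U$ and $V$ keep their true values. We first show that the derivative of $P_\Omega\Theta$ along $\mathcal P_0$ is injective at the truth.

For a direction in its kernel, Lemma S.2 and Assumption B give $\dot W=WE$ and $\dot z_l=-\sum_kE_{lk}z_k$. The vector $\dot w_k+\alpha w_k$ changes only on $J_k$. Choose $\alpha\neq-E_{kk}$ and apply Lemma S.3. It shows that $E_{lk}\ne0$ implies $k\in R_l$.

Condition (3) gives $c(B)\ge d-1$. By Lemma S.4, the $z_k$ with $k\in R_l\setminus\{l\}$ are then independent modulo $\mathcal T(z_l)$. Since $\dot z_l\in\mathcal T(z_l)$, the matrix $E$ is diagonal. On every edge $(n,m)$ we now have

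$$\dot u_l(n)/u_l(n)+\dot v_l(m)/v_l(m)=-E_{ll}.$$

Both ratios are constant by connectivity, and they vanish by the definition of $\mathcal P_0$. Hence $E=0$ and the direction is zero.

Suppose now that (9) fails for every $C_0$. Take a sequence of triples with $\|P_\Omega(\Theta^i-\Theta)\|_F/\|\Theta^i-\Theta\|_F\to0$. By compactness, a subsequence converges to a rival. The proof of Theorem 4.1(a) shows that this rival is equivalent to the truth. After relabeling and rescaling, the triples converge to $(U,V,W)$ and have the true first rows in their first two factors.

For large $i$, each $w_k^i$ changes at every point of $J_k$. The total number of change points is at most $\sum_k|J_k|$, so there are no others. The triples thus lie in $\mathcal P_0$. By injectivity of the derivative, the numerator of the ratio is at least a positive constant times the distance between the parameters. The denominator is at most a constant times that distance. This is a contradiction. ∎

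*Proof of Theorem 5.1.* For $j\in[b]$, keep only the $j$th copy of each base day. Deleting days adds no change points, so the restriction of $\hat\Theta$ is admissible for the base model. The restrictions of the record and the truth are the base record and base tensor. Summing (9) over $j$ gives

$$\|\hat\Theta-\Theta\|_F^2\le C_0\|\Delta\|_F^2,\qquad\Delta=P_\Omega(\hat\Theta-\Theta),$$

with $C_0$ independent of $b$.

The definition of $\hat\Theta$ gives $\|\Delta\|_F^2\le2\langle\varepsilon,\Delta\rangle$, where $\varepsilon$ is placed on $\Omega$. Put $\bar\kappa=\sum_k\kappa_k$. The tensor $\hat\Theta-\Theta$ changes on fewer than $2\bar\kappa$ days. Hence $\Delta$ lies in one of at most $T^{2\bar\kappa}$ fixed subspaces, each of dimension at most $2NM\bar\kappa$.

Take a $\frac12$-net with at most $5^{2NM\bar\kappa}$ points in the unit sphere of each subspace. Then $\|\Delta\|_F\le4\max_a\langle\varepsilon,a\rangle$, where $a$ runs over all the nets. Each $\langle\varepsilon,a\rangle$ exceeds $x>0$ with probability at most $e^{-x^2/(2\sigma^2)}$. By a union bound, with probability at least $1-1/T$,

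$$\|\Delta\|_F^2\le32\sigma^2\{(2\bar\kappa+1)\log T+2NM\bar\kappa\log5\}.$$

This proves (a). For (b), take a rival with a different tensor from Theorem 4.1(b), and repeat each of its days $b$ times. It remains admissible, has the same observed means, and keeps its mean squared distance from the truth. With the same error law, the two tensors give the same distribution of the data. ∎
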